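# SHARP CONVERGENCE RATES OF MART FOR FEASIBLE AND INFEASIBLE LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The *entropy* of $x\in\mathbf R^n_+$ is $\operatorname{ent}x=-\sum_jx_j\log x_j$, with $0\log0=0$. Given an $m\times n$ matrix $A$ and $b\in\mathbf R^m$, we consider the problem

$$\text{maximize }\operatorname{ent}x\quad\text{subject to}\quad Ax\le b,\ \ x\ge0.\tag{1}$$

The Multiplicative Algebraic Reconstruction Technique (MART) [6] is a row-action method with a closed-form step. Censor, De Pierro, Elfving, Herman and Iusem [4, Theorem 2] proved that its version for inequalities converges to the solution of (1). Besides the sign condition (2) below, they assume that the system is feasible, that the control is almost cyclic, and that the relaxation parameters $\lambda_k\in(0,1]$ stay away from zero. They give no rate, and they close by asking about infeasible systems.

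For feasible problems more has been learned since. Kiwiel [8] proved convergence of a broad class of dual coordinate ascent methods under free-steering control. Luo and Tseng [10] obtained linear rates from an error bound, which in the entropy case requires a strictly positive feasible point. Peyré [12] bounds the dual gap by $O(1/k)$ for two blocks of equalities, assuming bounded dual iterates. Without a positive feasible point, the sharpest results we know concern matrix scaling, a special case of MART for equalities. There Wang [14] recently proved an $O(1/k)$ bound for the marginal error and the relative entropy, matching a lower bound of Qu et al. [13].

For infeasible systems of equalities, Byrne [3] identified the limit of the simultaneous version of MART, and Baradat and Ventre [1] describe the two limit points of matrix scaling. Small or vanishing relaxation is a known remedy for inconsistency in other row-action methods [2], [5]. We know of no corresponding result for MART for inequalities, where a nonnegative dual vector truncates the steps.

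In this paper we keep the algorithm and the sign condition and remove the other three hypotheses. The target $x^*$ is the maximum entropy solution of the feasible system nearest to the given one in a weighted Kullback–Leibler sense. A strict complementarity condition divides systems into *regular* and *degenerate* ones. A feasible system is degenerate exactly when it has no strictly positive solution. Our main estimate, Theorem 1, leads to the following results.

* Under the hypotheses of [4], the error $\|x^k-x^*\|$ decays geometrically on regular systems and has exact order $1/k$ on degenerate ones.
* On an infeasible system, with cyclic control and $\lambda_k=(k+1)^{-\alpha}$, $0<\alpha<1$, the largest error in a cycle has exact order $k^{-\alpha}$ in the regular case and $k^{-\min(\alpha,1-\alpha)}$ in the degenerate case. In the latter case no nonincreasing sequence $\{\lambda_k\}$ gives an error $o(k^{-1/2})$ under cyclic control.
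* We find necessary and sufficient conditions on the control and the relaxation parameters for convergence to $x^*$ on all feasible systems, and on all systems.

The rates are asymptotic and, unlike those of [14], have no explicit constants. Our error bound adapts the approach of [10]. Treating separately the coordinates that vanish in the limit is an idea used in [11] and [14].

Section 2 defines the algorithm and its target. Section 3 shows that MART is a perturbed descent method for the nearest feasible problem. The theorems are proved in Section 4, and two longer estimates are left to the Appendix.

## 2. MART and the nearest feasible problem

Let $a^i$ be the $i$th row of $A$, let $\mathbf e^i$ be the $i$th unit vector of $\mathbf R^m$, and let $\|\cdot\|$ be the $\ell^1$ norm. We take $m\ge2$, put $\sigma_i=\operatorname{sgn}b_i$, and assume throughout, as in [4], that

$$a^i\ne0,\qquad b_i\neq0,\qquad 0\le\sigma_ia^i_j\le1\quad\text{for all }i,j.\tag{2}$$

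We allow a set $E$ of rows, possibly empty, to be equalities, and write

$$Q(b)=\{x\ge0\mid\langle a^i,x\rangle\le b_i\text{ for all }i,\text{ with equality for }i\in E\}.$$

Let $\mathrm{KL}(x,y)=\sum_j(x_j\log(x_j/y_j)-x_j+y_j)$ and fix a vector $q>0$. The objective is to minimize $\mathrm{KL}(x,q)$. For $q_j=1/e$ this is entropy maximization. Define

$$Z=\{z\in\mathbf R^m\mid z_i\ge0\text{ for }i\notin E\},\qquad x_j(z)=q_j\exp(-(A^Tz)_j).$$

A *schedule* consists of a control $\{i(k)\}$ and relaxation parameters $\lambda_k\in(0,1]$. We put $t_k=1+\sum_{l<k}\lambda_l$.

*Iteration scheme.* Choose $z^0\in Z$. For $k\ge0$, with $x^k=x(z^k)$ and $i=i(k)$, set $z^{k+1}=z^k-d_k\mathbf e^i$, where

$$d_k=\begin{cases}\lambda_k\sigma_i\log\dfrac{b_i}{\langle a^i,x^k\rangle},&i\in E,\\[2mm] \min\Big\{z^k_i,\ \lambda_k\sigma_i\log\dfrac{b_i}{\langle a^i,x^k\rangle}\Big\},&i\notin E.\end{cases}\tag{3}$$

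Thus $z^k\in Z$ and $x^{k+1}_j=x^k_j\exp(d_ka^i_j)$. For $E=\emptyset$ and $q_j=1/e$ this is the algorithm of [4, Theorem 2].

**LEMMA 1.** *There is an $M$, independent of the schedule, such that $x^k_j\le M$ for all $j,k$.*

*Proof.* By (2) and (3), $x_j^{k+1}=x_j^k\,(b_i/\langle a^i,x^k\rangle)^\theta$ for some $\theta\in[0,|a^i_j|]$. If $x_j$ increases, then $a^i_j\ne0$ and $x^{k+1}_j\le x^k_jb_i/\langle a^i,x^k\rangle\le b_i/a^i_j$. ∎

Fix weights $\omega_i>0$ with sum $1$. The set $B=\{b'\mid Q(b')\ne\emptyset\}$ is a polyhedral cone. Let $\hat b$ minimize

$$\sum_i\omega_i\,\mathrm{KL}(|b'_i|,|b_i|)\quad\text{over all }b'\in B\text{ with }\sigma_ib'_i\ge0\text{ for every }i.\tag{4}$$

**LEMMA 2.** *The minimizer $\hat b$ exists, is unique, and has $\sigma_i\hat b_i>0$. Put $v_i=\sigma_i\log(\hat b_i/b_i)$ and $u_i=\omega_iv_i$. Then*

$$u\in Z,\qquad A^Tu\ge0,\qquad\langle u,\hat b\rangle=0.\tag{5}$$

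*Every $x\in Q(\hat b)$ satisfies $\langle a^i,x\rangle=\hat b_i$ if $v_i\ne0$, and $x_j=0$ if $(A^Tu)_j>0$.*

*Proof.* The objective in (4) is continuous, strictly convex and coercive. The point $b'=A(1,\dots,1)^T\in B$ has all $\sigma_ib'_i>0$, and $\mathrm{KL}(\cdot,|b_i|)$ has slope $-\infty$ at zero. This gives the first assertion.

Hence $\hat b$ is a local minimizer over the cone $B$, and $u$ is the gradient there. It follows that $\langle u,\hat b\rangle=0$ and $\langle u,b'\rangle\ge0$ on $B$. The columns of $A$ and the vectors $\mathbf e^i$, $i\notin E$, lie in $B$, which proves (5). Finally, for $x\in Q(\hat b)$ we have $0\le\langle A^Tu,x\rangle=\langle u,Ax\rangle\le\langle u,\hat b\rangle=0$, so both inequalities are equalities. ∎

The system is feasible if and only if $v=0$. Otherwise $\langle u,b\rangle=\langle u,b-\hat b\rangle<0$, and $u$ is a Farkas certificate of infeasibility.

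Let $x^*$ minimize $\mathrm{KL}(x,q)$ over $Q(\hat b)$. For a feasible system this is the solution of the original problem, whatever the weights. Put

$$S=\{j\mid x_j^*>0\},\qquad N=\{j\mid x^*_j=0\},\qquad N_0=\{j\in N\mid(A^Tu)_j=0\}.$$

The infinite slope at zero shows that every point of $Q(\hat b)$ vanishes on $N$. We call the system *regular* if $N_0=\emptyset$ and *degenerate* otherwise. Row $i$ is *slack* if $\langle a^i,x^*\rangle<\hat b_i$.

For example, with equal weights the system

$$x_2\ge1,\qquad x_1+x_2\le1,\qquad x_3\le1,\qquad x_3\ge4$$

has $x^*=(0,1,2)$ and $A^Tu=0$. It is infeasible and degenerate.

## 3. The relationship between the two problems

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $A,b,E,q,z^0,\omega$ and on the number $\kappa$ in (11) below.

Let $E'=E\cup\{i\mid v_i\ne0\}$. By Lemma 2, no row of $E'$ is slack. Define the residuals

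$$r_i(z)=\sigma_i\log\frac{\langle a^i,x(z)\rangle}{\hat b_i},\qquad
\rho_i(z)=\begin{cases}r_i(z),&i\in E',\\ \max\{-z_i,r_i(z)\},&i\notin E',\end{cases}$$

and let $R(z)=\min\{1,\max_i|\rho_i(z)|\}$. By (2), the functions $\log x_j$, $r_i$ and $\rho_i$ are all $1$-Lipschitz in $z$.

The first observation is that a MART step consists of a fixed drift and a step towards the nearest feasible problem.

**LEMMA 3.** *With $i=i(k)$ we have*

$$z^{k+1}=z^k+\lambda_k(v_i+g_k)\mathbf e^i,\tag{6}$$

*where $g_k$ lies between $0$ and $r_i(z^k)$, and $|g_k|\ge c\min\{1,|\rho_i(z^k)|\}$.*

*Proof.* Note that $\sigma_i\log(\langle a^i,x^k\rangle/b_i)=v_i+r_i(z^k)$. For $i\in E$ this gives $g_k=r_i(z^k)$. For $i\notin E$ we have $v_i\ge0$ and

$$g_k=\max\{-z^k_i/\lambda_k-v_i,\ r_i(z^k)\}.$$

If $v_i=0$, then $|g_k|\ge|\rho_i(z^k)|$ because $\lambda_k\le1$. If $v_i>0$, then $|g_k|\ge\min\{v_i,|r_i(z^k)|\}$. ∎

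Progress will be measured by

$$\Gamma(z)=\mathrm{KL}(x^*,x(z))+\langle z,\hat b-Ax^*\rangle=\sum_jx_j(z)+\langle z,\hat b\rangle+\text{const}.\tag{7}$$

We split it as $\Gamma=G+\mu$, where

$$\mu(z)=\sum_{j\in N}x_j(z),\qquad G(z)=\sum_{j\in S}\mathrm{KL}(x_j^*,x_j(z))+\langle z,\hat b-Ax^*\rangle.$$

Every term of $G$ is nonnegative on $Z$. Since $\mathrm{KL}(\xi,\eta)\ge(\xi-\eta)^2/(2\max\{\xi,\eta\})$ for scalars, Lemma 1 gives

$$\|x^k-x^*\|\le C\big(\sqrt{G(z^k)}+\mu(z^k)\big).\tag{8}$$

By Lemma 2, a drift in the direction $u$ does no harm:

$$\Gamma(z+hu)\le\Gamma(z),\qquad G(z+hu)=G(z)\qquad(z\in\mathbf R^m,\ h\ge0).\tag{9}$$

The following error bound is proved in the Appendix.

**LEMMA 4.** *Let $z\in Z$ and $x_j(z)\le M$ for all $j$. Then $\min\{1,\Gamma(z)\}\le CR(z)$. If moreover $z_i=0$ for every slack row, then $\min\{1,G(z)\}\le CR(z)^2$.*

Put $\psi(g)=\min\{g^2,|g|\}$.

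**LEMMA 5.** *Let $\|w-z^k\|\le\eta\le1$ and $w'=w+\lambda_kg_k\mathbf e^{i(k)}$. Then*

$$\begin{aligned}\Gamma(w')&\le\Gamma(w)-c\lambda_k\psi(g_k)+C\eta\lambda_k|g_k|,\\ G(w')&\le G(w)-c\lambda_k\psi(g_k)+C(\eta+\mu(w))\lambda_k|g_k|.\end{aligned}\tag{10}$$

*Proof.* Write $i=i(k)$, $\gamma=\sigma_ig_k$, $\beta=|\hat b_i|$, $s=|\langle a^i,x^k\rangle|$ and $\tilde s=|\langle a^i,x(w)\rangle|$. Convexity gives $e^{-\theta\gamma}-1\le\theta(e^{-\gamma}-1)$ for $\theta=\lambda_k|a^i_j|\in[0,1]$. Hence, by (7),

$$\Gamma(w')-\Gamma(w)\le\lambda_k\big[\tilde s(e^{-\gamma}-1)+\beta\gamma\big].$$

By Lemma 3, $\gamma$ lies between $0$ and $\log(s/\beta)$. For either sign of $\gamma$ this implies $s(e^{-\gamma}-1)\le\beta(1-e^\gamma)$, so

$$s(e^{-\gamma}-1)+\beta\gamma\le-\beta(e^\gamma-1-\gamma)\le-\beta\psi(\gamma)/e.$$

Also $|\tilde s-s|\le C\eta s$, and $s|e^{-\gamma}-1|\le\max\{s,\beta\}|\gamma|\le C|\gamma|$ by Lemma 1. This proves the first inequality. The second follows from it and $\mu(w')\ge\mu(w)(1-\lambda_k|g_k|)$. ∎

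The drifts in (6) cancel only over many steps, so we group the steps. Given $k_0<k_1<\cdots$, the $\nu$th *sweep* consists of the steps $k_\nu\le k<k_{\nu+1}$. Let $h_\nu$ be the sum of its relaxation parameters, let $\pi_{\nu i}$ be the fraction of $h_\nu$ spent on row $i$, and put $T_\nu=t_{k_\nu}$. The sweeps are *admissible* if, for some $\kappa$,

$$h_\nu\le\kappa,\qquad\pi_{\nu i}\ge1/\kappa\quad\text{for all }\nu,i,\qquad\sum_\nu h_\nu=\infty.\tag{11}$$

Define

$$\delta_\nu=\begin{cases}0&\text{if the system is feasible},\\ h_\nu+\max_i|\pi_{\nu i}-\omega_i|&\text{otherwise}.\end{cases}$$

We abbreviate the values of $\Gamma,G,\mu,R$ at $z^{k_\nu}$ by $\Gamma_\nu,G_\nu,\mu_\nu,R_\nu$, and set

$$\varepsilon_\nu=\sqrt{G_\nu}+\mu_\nu+\delta_\nu.$$

Summing (6) over a sweep gives

$$z^{k_{\nu+1}}=z^{k_\nu}+h_\nu u+f^\nu+\sum_{k_\nu\le k<k_{\nu+1}}\lambda_kg_k\mathbf e^{i(k)},\tag{12}$$

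where $f_i^\nu=h_\nu(\pi_{\nu i}-\omega_i)v_i$. Thus $f^\nu$ is supported on $E'$ and $\|f^\nu\|\le Ch_\nu\delta_\nu$.

**LEMMA 6.** *There is a constant $\delta_*>0$ with the following property. For admissible sweeps, $\delta_\nu\le\delta_*$ implies*

$$\Gamma_{\nu+1}\le\Gamma_\nu-ch_\nu R_\nu^2+Ch_\nu\delta_\nu^2.\tag{13}$$

*If also $\Gamma_\nu\le\delta_*$, then*

$$G_{\nu+1}\le G_\nu-ch_\nu R_\nu^2+Ch_\nu(\delta_\nu+\mu_\nu)^2,\tag{14}$$

$$\|z^k-z^{k_\nu}\|\le C\varepsilon_\nu\quad\text{for }k_\nu\le k\le k_{\nu+1}.\tag{15}$$

The proof is in the Appendix. The essential feature is that the perturbation enters as $h_\nu\delta_\nu^2$, and not as $h_\nu\delta_\nu$.

## 4. Convergence of MART and its rate

Put $\bar\delta(t)=\sup\{\delta_\nu\mid T_\nu\ge t\}$.

**THEOREM 1.** *Assume (2), and let the schedule have admissible sweeps. There is a constant $\delta^*>0$ such that the following statements hold whenever $\limsup\delta_\nu<\delta^*$, a condition that is automatic for feasible systems.*

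(i) *For all sufficiently large $k$,*
$$\|x^k-x^*\|\le C\big(1/t_k+\bar\delta(t_k/2)\big).$$

(ii) *If the system is regular, then for all sufficiently large $k$,*
$$\|x^k-x^*\|\le C\big(\exp(-ct_k)+\bar\delta(t_k/2)\big).$$

(iii) *If the system is degenerate and $\delta_\nu T_\nu\to0$, then $\liminf t_k\|x^k-x^*\|>0$.*

*The constants $\delta^*,c,C$ depend on the schedule only through $\kappa$.*

*Proof.* We take $\delta^*\le\min\{1,\delta_*\}$ and decrease it finitely many times. We consider only large $\nu$, so that $\delta_\nu<\delta^*$.

*Step 1: decay of $\Gamma$.* By (13) and Lemma 4,

$$\Gamma_{\nu+1}\le\Gamma_\nu-ch_\nu\min\{1,\Gamma_\nu\}^2+Ch_\nu\delta_\nu^2.$$

For small $\delta^*$, a value $\Gamma_\nu\ge1$ decreases by at least $ch_\nu/2$, and a value $\Gamma_\nu<1$ is followed by one at most $2$. Since $\sum h_\nu=\infty$, eventually $\Gamma_\nu\le2$. We may then replace $\min\{1,\Gamma_\nu\}$ by $\Gamma_\nu$, changing $c$.

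Fix a large $t$, write $\bar\delta=\bar\delta(t/2)$, and let $T_\nu\ge t/2$. For suitable constants $C_1\le C_2$ there are two cases.

* If $\Gamma_\nu\le C_1\bar\delta$, then $\Gamma_{\nu+1}\le C_2\bar\delta$.
* Otherwise $\Gamma_{\nu+1}\le\Gamma_\nu-ch_\nu\Gamma_\nu^2$, so that $1/\Gamma_{\nu+1}\ge1/\Gamma_\nu+ch_\nu$.

Thus $\Gamma_\nu$ stays below $C_2\bar\delta$ once it gets there, and until then $1/\Gamma_\nu$ grows linearly in $T_\nu$. Consequently

$$\Gamma_\nu\le C(1/t+\bar\delta)\quad\text{whenever }T_\nu\ge3t/4.\tag{16}$$

In particular, $\limsup\Gamma_\nu\le C\delta^*$ and $\limsup\varepsilon_\nu\le C\sqrt{\delta^*}$. So all of Lemma 6 applies for large $\nu$. By (8), (15) and Lemma 1,

$$\|x^k-x^*\|\le C\varepsilon_\nu\quad\text{for }k_\nu\le k\le k_{\nu+1}.\tag{17}$$

*Step 2: the slack rows drop out.* Let row $i$ be slack, so that $i\notin E'$. For small $\delta^*$, (17) gives $r_i(z^k)\le-c$ for all large $k$. Each visit to this row then lowers $z_i$ by at least $\min\{z^k_i,c\lambda_k\}$. By (11), from some point on $z^k_i=0$, and $g_k=0$ at visits to row $i$.

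The second part of Lemma 4 now applies, and (14) becomes

$$G_{\nu+1}\le(1-ch_\nu)G_\nu+Ch_\nu(\delta_\nu+\mu_\nu)^2,\tag{18}$$

where we may assume $c\kappa<1$. On the other rows $\langle a^i,x^*\rangle=\hat b_i\ne0$, so $|g_k|\le|r_i(z^k)|\le C\varepsilon_\nu$. Hence (12) yields

$$\|z^{k_{\nu+1}}-z^{k_\nu}-h_\nu u\|\le Ch_\nu\varepsilon_\nu.\tag{19}$$

If $j\in N\setminus N_0$, then $(A^Tu)_j>0$. For small $\delta^*$ and large $\nu$, (19) therefore gives

$$x_j^{k_\nu}\le\exp(-cT_\nu)\qquad(j\in N\setminus N_0).\tag{20}$$

*Step 3: upper bounds.* Let $t=t_k$ and $\bar\mu=\sup\{\mu_\nu\mid T_\nu\ge3t/4\}$. Iterate (18) from the first sweep with $T_\nu\ge3t/4$ up to the sweep containing $k$. For the latter sweep we get $G_\nu\le C\exp(-ct)+C(\bar\delta+\bar\mu)^2$. By (17),

$$\|x^k-x^*\|\le C\big(\exp(-ct)+\bar\delta+\bar\mu\big).$$

Since $\mu\le\Gamma$ on $Z$, (16) proves (i). If $N_0=\emptyset$, (20) proves (ii).

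*Step 4: the lower bound.* Under the hypotheses of (iii), $\varepsilon_\nu\to0$ by (16). Put $y_\nu=\sum_{j\in N_0}x_j^{k_\nu}>0$. By (19),

$$y_{\nu+1}\ge y_\nu\exp(-Ch_\nu\varepsilon_\nu).\tag{21}$$

Fix $\theta>0$ and let $\eta_\nu=y_\nu+\theta/T_\nu$. By (20) and $\delta_\nu T_\nu\to0$, we have $\delta_\nu+\mu_\nu\le\eta_\nu$ for large $\nu$. By (21), $\eta_{\nu+1}\ge(1-o(1)h_\nu)\eta_\nu$. So (18) shows that $Y_\nu=G_\nu/\eta_\nu^2$ eventually satisfies

$$Y_{\nu+1}\le(1-ch_\nu/2)Y_\nu+Ch_\nu.$$

Hence $\limsup Y_\nu\le C$, and $\varepsilon_\nu\le C\eta_\nu$ for large $\nu$, with $C$ independent of $\theta$. Substituting in (21) gives

$$\frac1{y_{\nu+1}}\le\frac1{y_\nu}+C_3h_\nu+C_3\theta\,\frac{h_\nu}{T_\nu y_\nu}$$

for large $\nu$, with $C_3$ independent of $\theta$.

Take $\theta=1/(2C_3)$. Choose $K\ge2C_3$ so that $1/y_\nu\le KT_\nu$ at one index from which this recursion holds. Since $T_{\nu+1}=T_\nu+h_\nu$, induction gives $1/y_\nu\le KT_\nu$ at all later indices. For $k$ in the $\nu$th sweep, (15) now gives $\|x^k-x^*\|\ge cy_\nu\ge c/(Kt_k)$. ∎

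We first specialize to the setting of [4].

**COROLLARY.** *Assume (2) and $Q(b)\neq\emptyset$. Let the control be almost cyclic, that is, let every $L$ consecutive steps visit all rows, for some $L$. Let $\inf\lambda_k>0$. If $Q(b)$ contains a strictly positive vector, then $x^k\to x^*$ geometrically. Otherwise*

$$0<\liminf k\|x^k-x^*\|\le\limsup k\|x^k-x^*\|<\infty.$$

*Proof.* Sweeps of $L$ steps are admissible, $\delta_\nu=0$, and $t_k\asymp k$. Since $u=0$, the system is regular exactly when $x^*>0$, that is, when $Q(b)$ contains a positive vector. ∎

The geometric alternative is of the type established in [10]. The other alternative extends the order $1/k$ of [13], [14] from matrix scaling to all equalities and inequalities satisfying (2), and it bounds the iterates themselves.

We turn to infeasible systems.

**THEOREM 2.** *Assume (2) and $Q(b)=\emptyset$. Let $\omega_i=1/m$ and $i(k)=1+(k\bmod m)$.*

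(i) *If $\lambda_k=(k+1)^{-\alpha}$ with $0<\alpha<1$, then, as $k\to\infty$,*

$$\max_{k\le l\le k+m}\|x^l-x^*\|\asymp\begin{cases}k^{-\alpha}&\text{if the system is regular},\\ k^{-\min(\alpha,1-\alpha)}&\text{if it is degenerate}.\end{cases}$$

(ii) *If the system is degenerate, then $\limsup\sqrt k\,\|x^k-x^*\|>0$ for every nonincreasing sequence $\{\lambda_k\}$.*

(iii) *If $\lambda_k=\lambda$ is constant, then $\limsup\|x^k-x^*\|\le C\lambda$, with $C$ independent of $\lambda$.*

*Proof.* Choose a row $i$ with $v_i\ne0$. Since $\langle a^i,x^*\rangle=\hat b_i\neq0$, there is a $j\in S$ with $a^i_j\ne0$. If $x^k\to x^*$, then $g_k\to0$ along the visits to row $i$. By (6), at all late visits,

$$\|x^k-x^*\|+\|x^{k+1}-x^*\|\ge|x_j^{k+1}-x^k_j|\ge c\lambda_k.\tag{22}$$

(i) Take $k_\nu=m\nu$. These sweeps are admissible, and $\pi_{\nu i}=1/m+O(1/k_\nu)$. Thus $\delta_\nu\asymp k_\nu^{-\alpha}$, $t_k\asymp k^{1-\alpha}$ and $\bar\delta(t_k/2)\asymp k^{-\alpha}$. Theorem 1 gives the upper bounds, and (22) gives the lower bound $ck^{-\alpha}$. If $\alpha>1/2$, then $\delta_\nu T_\nu\to0$, and Theorem 1(iii) gives the lower bound of order $k^{\alpha-1}$ in the degenerate case.

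(ii) Suppose that $\|x^k-x^*\|=o(k^{-1/2})$. By (22) and monotonicity, $\lambda_k=o(k^{-1/2})$. Fix $j\in N_0$. By (6),

$$\log\frac{x_j^0}{x_j^k}=\sum_{l<k}\lambda_lv_{i(l)}a_j^{i(l)}+\sum_{l<k}\lambda_lg_la_j^{i(l)}.$$

The numbers $v_ia^i_j$ add up to $m(A^Tu)_j=0$ over a cycle, so the first sum is bounded by Abel summation.

For a slack row, the terms $\lambda_lg_l$ are the increments of $z_i$, which is nonnegative and eventually nonincreasing. Such rows contribute a bounded amount to the second sum. On the other rows $g_l=o(l^{-1/2})$, so they contribute $o(\log k)$. Hence $x_j^k=k^{o(1)}$, contradicting $x^k_j=o(k^{-1/2})$.

(iii) Here $\delta_\nu=m\lambda$, and $\kappa=m$ serves for all $\lambda$. Use Theorem 1(i) if $m\lambda<\delta^*$, and Lemma 1 otherwise. ∎

It remains to determine which schedules give convergence at all. Let $\chi_i(l)$ be $1$ if $i(l)=i$ and $0$ otherwise, and put

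$$\Delta_k=\sup\Big\{\Big|\sum_{k'\le l<k''}\lambda_l(\chi_i(l)-\omega_i)\Big|\ :\ 1\le i\le m,\ \ k\le k'<k'',\ \ t_{k''}-t_{k'}\le1\Big\}.$$

Call the schedule *balanced* if $t_k\to\infty$ and $\Delta_k\to0$. This is a condition of Kushner–Clark type [9]. The necessity of such conditions in stochastic approximation is studied in [15].

**THEOREM 3.** *Fix $m$, the weights and a schedule. Consider systems with $m$ rows satisfying (2), with arbitrary $n,E,q$ and $z^0\in Z$.*

(i) *MART converges to $x^*$ on every feasible system if and only if $\sum_{k:\,i(k)=i}\lambda_k=\infty$ for every $i$.*

(ii) *MART converges to $x^*$ on every system if and only if the schedule is balanced. In that case $z^k/t_k\to u$.*

*Both conditions are already necessary for problem (1) with $n=1$ and $z^0=0$.*

*Proof.* (i) *Sufficiency.* Here $v=0$, and Lemma 5 with $\eta=0$ shows that $\Gamma(z^k)$ is nonincreasing and $\sum\lambda_k\psi(g_k)<\infty$. Choose a subsequence $\mathcal K$ along which $x^k\to\bar x$ and $z_i^k\to\zeta_i\in[0,\infty]$ for $i\notin E$. Let $J$ consist of

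* the rows with $\langle a^i,\bar x\rangle=b_i$, and
* the rows $i\notin E$ with $\langle a^i,\bar x\rangle<b_i$ and $\zeta_i=0$.

We show that $J$ contains every row. Define

$$H(z)=\mathrm{KL}(\bar x,x(z))+\sum_{i\in J}z_i(b_i-\langle a^i,\bar x\rangle).$$

Both parts are nonnegative on $Z$, and $H(z^k)\to0$ along $\mathcal K$. The difference $H-\Gamma$ is affine and involves only the $z_i$ with $i\notin J$. Thus a step on a row of $J$ does not increase $H$, and any other step increases it by at most $C'\lambda_k|g_k|$, for some $C'$.

Call an index $k$ *good* if $H(z^k)\le\eta$ and $z^k_i\ge\frac12\min\{1,\zeta_i\}$ for all $i\notin J\cup E$. If $\eta>0$ is small enough, then at good indices $x^k$ is near $\bar x$ and $|\rho_i(z^k)|$ is bounded away from zero for every $i\notin J$. By Lemma 3 there is then a $c'\in(0,1]$ such that, for good $k$ with $i(k)\notin J$,

$$|g_k|\ge c'\quad\text{and hence}\quad\lambda_k|g_k|\le\lambda_k\psi(g_k)/c'.$$

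Start at a large $k'\in\mathcal K$. As long as the indices remain good, the total increase of $H$ and the total movement of the $z_i$, $i\notin J$, are bounded by a fixed multiple of $\sum_{k\ge k'}\lambda_k\psi(g_k)$. This tail is arbitrarily small, so by induction all $k\ge k'$ are good. It follows that $\sum_{i(k)\notin J}\lambda_k<\infty$, and by hypothesis $J$ contains every row.

By the definition of $J$, $R(z^k)\to0$ along $\mathcal K$. Lemma 4 and monotonicity give $\Gamma(z^k)\to0$, and (8) gives $x^k\to x^*$.

*Necessity.* Take $n=1$, $q=1/e$ and $z^0=0$. Let row $i$ be $x/2\le e^{-2}/2$, and let all other rows be $x\le1$. The number $\log(x^k/x^*)$ starts at $1$. It is multiplied by $1-\lambda_k/2$ at visits to row $i$ and is otherwise unchanged. It tends to zero only if $\sum_{i(k)=i}\lambda_k=\infty$.

(ii) *Sufficiency.* Windows consisting of one step show that $\lambda_l\le C\Delta_k$ for $l\ge k$. Take $k_0$ large, and let $k_{\nu+1}$ be the first index with $t_{k_{\nu+1}}-t_{k_\nu}\ge\sqrt{\Delta_{k_\nu}}$. Then

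$$h_\nu\le\sqrt{\Delta_{k_\nu}}+C\Delta_{k_\nu}\le1,\qquad|\pi_{\nu i}-\omega_i|\le\sqrt{\Delta_{k_\nu}}.$$

These sweeps are admissible and $\delta_\nu\to0$, so Theorem 1 gives $x^k\to x^*$. Since $\varepsilon_\nu\to0$, summing (19) and using (15) gives $z^k/t_k\to u$.

*Necessity.* Part (i) forces $t_k\to\infty$. With $n,q,z^0$ as before, let row $i$ be $-x\le-1$, and let all other rows be $x\le1/e$. Solving (4) gives $\log x^*=\omega_i-1$. The numbers $y_k=1+\log x^k$ stay in $[0,1]$, no step is truncated, and $y_{k+1}=y_k+\lambda_k(\chi_i(k)-y_k)$. Therefore

$$\sum_{k'\le l<k''}\lambda_l(\chi_i(l)-\omega_i)=y_{k''}-y_{k'}+\sum_{k'\le l<k''}\lambda_l(y_l-\omega_i).$$

If $y_k\to\omega_i$, the right side tends to zero as $k'\to\infty$, uniformly over $t_{k''}-t_{k'}\le1$. Since $i$ was arbitrary, $\Delta_k\to0$. ∎

Part (i) is close to the free-steering theory of [8]; its purpose here is to give the exact condition on the relaxation parameters. As an instance of (ii), Abel summation shows that cyclic control is balanced for equal weights whenever $\lambda_k$ decreases to zero and $\sum\lambda_k=\infty$.

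## 5. Conclusions

Under the sign condition, MART for inequalities does not need a feasible system. With a balanced schedule it finds the maximum entropy solution of the nearest feasible problem. When the system is infeasible, the normalized dual iterates converge to a certificate of that fact.

The error has two sources. Coordinates that vanish without strict complementarity cost $1/t_k$, and inconsistency costs an amount of the order of $\lambda_k$. When both are present, the best order of the iterates under cyclic control with nonincreasing relaxation is $k^{-1/2}$, attained by $\lambda_k=(k+1)^{-1/2}$.

Our constants involve Hoffman constants and the smallest positive component of $x^*$. Explicit bounds of the kind available for matrix scaling [14] remain to be found.

## Appendix

*Proof of Lemma 4.* Put $\varrho=R(z)$ and $x=x(z)$. Both claims are trivial when $\varrho$ exceeds a fixed positive constant, so we may assume that $\varrho$ is small. Let $I=E'\cup\{i\mid z_i>\varrho\}$. Then $r_i(z)\le\varrho$ for all $i$, and $|r_i(z)|\le\varrho$ for $i\in I$. Thus $x$ satisfies, up to an error $C\varrho$, the constraints defining

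$$F_I=\{y\in Q(\hat b)\mid\langle a^i,y\rangle=\hat b_i\text{ for }i\in I\}.$$

There are finitely many sets $I$, and $x\in[0,M]^n$. By compactness, $F_I\ne\emptyset$ when $\varrho$ is small enough.

Hoffman's theorem [7] states that the distance from a point to the nonempty solution set of a fixed finite linear system is at most a constant times the largest constraint violation. It provides $\tilde x\in F_I$ with $\|x-\tilde x\|\le C\varrho$. Since $\tilde x$ vanishes on $N$,

$$\mu(z)\le C\varrho.\tag{A1}$$

Let $\ell_j=\log(x_j/x_j^*)$ for $j\in S$, and let $\ell=\max_{j\in S}|\ell_j|$. Since $x$ is bounded, $\|\tilde x-x^*\|\le C(\ell+\varrho)$. Optimality of $x^*$ gives $\sum_{j\in S}\log(x^*_j/q_j)(\tilde x_j-x^*_j)\ge0$. Therefore

$$\sum_{j\in S}\ell_j(\tilde x_j-x_j^*)\le\sum_{j\in S}\log\frac{x_j}{q_j}\,(\tilde x_j-x^*_j)=-\sum_iz_i\langle a^i,\tilde x-x^*\rangle.$$

For $i\in I$, the term on the right is $-z_i(\hat b_i-\langle a^i,x^*\rangle)\le0$. For $i\notin I$ we have $0\le z_i\le\varrho$. So the right side is at most $C\varrho(\ell+\varrho)$. Replacing $\tilde x$ by $x$ on the left costs at most $C\varrho\ell$, and we obtain

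$$c\,\psi(\ell)\le\sum_{j\in S}x_j^*\ell_j(e^{\ell_j}-1)\le C\varrho(\ell+\varrho).$$

For small $\varrho$ this excludes $\ell\ge1$, and then it gives $\ell\le C\varrho$. Hence

$$\sum_{j\in S}\mathrm{KL}(x_j^*,x_j)\le C\varrho^2,\qquad\|x-x^*\|\le C\varrho.\tag{A2}$$

By the second inequality, no slack row belongs to $I$ when $\varrho$ is small. Thus $\langle z,\hat b-Ax^*\rangle\le C\varrho$, and this term vanishes if $z_i=0$ on the slack rows. Together with (A1) and (A2), this proves both claims. ∎

*Proof of Lemma 6.* We drop the subscript $\nu$ and write $z=z^{k_\nu}$, $z^+=z^{k_{\nu+1}}$. With sums taken over the sweep, put

$$D=\sum\lambda_k\psi(g_k),\qquad P=\sum\lambda_k|g_k|.$$

Separating the terms with $|g_k|\ge1$ from the others gives

$$P\le D+\sqrt{hD},\qquad P\le D/\theta+\theta h\quad(0<\theta\le1).\tag{A3}$$

Remove the drift by setting $w^{k_\nu}=z$ and $w^{k+1}=w^k+\lambda_kg_k\mathbf e^{i(k)}$. Either $v=0$ or $h\le\delta$. In both cases, throughout the sweep,

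$$\|z^k-w^k\|\le C\delta,\qquad\|w^k-z\|\le P,\qquad\|z^k-z\|\le P+C\delta.\tag{A4}$$

We first compare $R$ with $D$. Choose $i$ with $R=\min\{1,|\rho_i(z)|\}$. At each visit to row $i$, Lemma 3, the Lipschitz property and (A4) give

$$R\le C\min\{1,|g_k|\}+\min\{1,P\}+C\delta.$$

Square this, multiply by $\lambda_k$, and sum over these visits, whose total relaxation lies between $h/\kappa$ and $h$. We have $\min\{1,|g_k|\}^2\le\psi(g_k)$, and $\min\{1,P\}^2\le2(1+\kappa)D$ by (A3). Hence

$$hR^2\le C(D+h\delta^2).\tag{A5}$$

Next let $w=w^{k_{\nu+1}}$. For small $\delta_*$, Lemma 5 applies at every $w^k$ with $\eta=C\delta$, and it gives

$$\Gamma(w)\le\Gamma(z)-cD+C\delta P.$$

By (12), $z^+=w+f+hu$, so (9) gives $\Gamma(z^+)\le\Gamma(w+f)$.

Let $y$ lie on the segment from $w$ to $w+f$. It is within $C\delta$ of $z^+$, so $x(y)$ is bounded by a constant. It is also within $P+C\delta$ of $z$. Since $\rho_i=r_i$ for $i\in E'$, for these rows we obtain

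$$|\partial_i\Gamma(y)|=|\hat b_i-\langle a^i,x(y)\rangle|\le C\min\{1,|r_i(y)|\}\le C(R+P+\delta).$$

The vector $f$ is supported on $E'$ and has norm at most $Ch\delta$. Therefore

$$\Gamma(z^+)\le\Gamma(z)-cD+C\delta P+Ch\delta(R+\delta).\tag{A6}$$

If $\delta>0$, apply (A3) with $\theta$ a large fixed multiple of $\delta$, which is allowed for small $\delta_*$. This bounds $C\delta P$ by $cD/2+Ch\delta^2$. Now apply (A5) to half of the remaining multiple of $D$, and absorb $Ch\delta R$ by Young's inequality. The result, also valid for $\delta=0$, is

$$\Gamma(z^+)\le\Gamma(z)-c(D+hR^2)+Ch\delta^2.\tag{A7}$$

This contains (13).

Suppose in addition that $\Gamma(z)\le\delta_*\le1$. Since $\Gamma(z^+)\ge0$, (A7) and (A3) give $P\le C$. Hence $\mu\le C\mu(z)$ at every $w^k$ and on the segment just used. Put $\zeta=\delta+\mu(z)\le2\delta_*$.

The second inequality of (10) gives $G(w)\le G(z)-cD+C\zeta P$. By (9), $G(z^+)=G(w+f)$. On the segment, for $i\in E'$,

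$$|\partial_iG|\le|\partial_i\Gamma|+\mu\le C(R+P+\zeta).$$

So (A6) holds with $G$ in place of $\Gamma$ and $\zeta$ in place of $\delta$. The same absorption, for small $\delta_*$, yields

$$G(z^+)\le G(z)-c(D+hR^2)+Ch\zeta^2,$$

which contains (14). Finally, $G(z^+)\ge0$ gives $D\le C\varepsilon^2$. As $\varepsilon$ is bounded, (A3) gives $P\le C\varepsilon$, and (15) follows from (A4). ∎
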